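# Where ECO Stalls: Sharp Lower Bounds for Error-Compensated Adam with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error-Compensating Optimizer (ECO) of Nikdan et al. removes master weights by feeding each weight rounding error into the momentum buffer. For SGD with momentum, its noise floor stays bounded as the learning rate $\eta$ tends to zero. Its experiments, however, use Adam. We show that the guarantee does not extend to Adam, even with exact gradients and stochastic rounding on a fixed grid of spacing $\Delta$. On one-dimensional $L$-smooth losses, as $\eta/\Delta\to0$, the worst-case gradient level at which ECO-Adam stalls is

$$(1+o(1))\,\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\cdot\frac{L\Delta^2}{4\eta}.$$

The stall lasts $e^{\Omega(\Delta/\eta)}$ steps. Traps with gradients of order $1/\eta$ occur on smooth strongly convex losses in every fixed dimension, and we give an upper bound of matching order when $\beta_1^2<\beta_2$. With learning rates $\eta_t\propto t^{-a}$, $0<a\le1$, and a sufficiently distant start, ECO-Adam diverges on $Lx^2/2$ with high probability. On a convex problem with noisy gradients, we further prove that no bounded unbiased injection into Adam's first moment beats omitting the injection by more than a constant factor. Normalizing the gradient before it enters the buffer avoids these lower bounds with no extra memory.

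## 1 Introduction

Quantized training usually keeps a high-precision copy of the weights, so that updates smaller than the grid spacing can accumulate. Nikdan et al. (2026) proposed to let the momentum buffer do this job. For SGD with momentum $\beta$, they bound the squared gradient norm of their method, ECO, by a transient term plus a floor. As $\eta\to0$ the floor tends to $4L^2\sigma^2/(1-\beta^2)$, where $\sigma^2$ bounds the rounding variance. The learning rate can therefore be annealed safely.

Their Adam variant substitutes Adam's coordinate-wise step size for $\eta$ in the injection rule. This is the variant they use to train language models, and their analysis does not cover it. The natural way to strengthen their result is to prove the same guarantee for Adam.

In this work, we show that this is impossible and determine how badly the guarantee fails. The cause is a ratchet. ECO-Adam writes an error into the buffer using one preconditioner and reads it back using a later one. When a weight is rounded uphill, its gradient grows, the step size shrinks, and the downhill correction is too small. When it is rounded downhill, the step size grows and the uphill correction is too large. Both mistakes raise the loss, and neither shrinks with $\eta$.

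We study stochastic rounding on a fixed uniform grid. Define

$$\kappa=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2},\qquad \Gamma_\mu=\frac{\kappa\mu\Delta^2}{4\eta}.$$

Take a smooth $\mu$-strongly convex loss in fixed dimension, with exact gradients and small $\eta/\Delta$. Consider any start whose partial derivatives all have magnitude between $\delta\Gamma_\mu$ and $(1-\delta)\Gamma_\mu$. With high probability, no weight gets more than one grid step from this start for exponentially many iterations (Theorem 3.7). The constant in $\Gamma_\mu$ is sharp in one dimension, and the order is sharp in higher dimensions when $\beta_1^2<\beta_2$ (Theorem 3.6). The squared-gradient floor thus grows like $\eta^{-2}$. Annealing turns the stall into divergence: on a quadratic, with $\eta_t\propto t^{-1/2}$ and a distant start, the loss grows at least like $t^p$ for any fixed $p<1/2$ (Theorem 3.9).

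We then ask whether a better injection rule exists. On a convex problem with stochastic gradients of size $G\gg L\Delta$, every bounded unbiased rule has squared-gradient floor $\Omega(GL\Delta)$, even if it can consult the entire history (Theorem 3.11). Plain stochastic rounding already achieves this order. Exchanging the order of momentum and normalization achieves $O(L^2\Delta^2+GL\eta)$ (Proposition 3.12).

## 2 Related Work

**Training without Master Weights.** Nikdan et al. (2026) prove upper and lower bounds for the SGD variant of ECO. Their lower bounds model rounding as independent additive noise, whereas ours use the actual rounding map. Kim and Yun (2026) compare against ECO at very low precision and estimate the one-step cost of its rounding variance. We know of no earlier convergence bound or counterexample for ECO-Adam.

**Stochastic Rounding without Compensation.** Li et al. (2017) analyze SGD with stochastically rounded weights, and Ozkara et al. (2025) analyze Adam. For sign updates, Xu et al. (2026) prove a tight $\ell_1$ gradient floor of $dL\Delta/2$. Our bound for Adam without injection has the same order and serves only as a baseline. For gradient descent, Kim and Park (2026) exhibit quadratics on which a loss gap of order $d\Delta^2$ persists for $e^{\Omega(d)}$ steps. Their obstruction comes from the dimension. Ours is present when $d=1$, and its loss gap is unbounded as $\eta\to0$.

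**Error Feedback and Adaptivity.** In the setting of gradient compression, Tang et al. (2021, Section 4.2) observe that the scale factor needed to compensate an error under Adam is unavailable when it is needed. Theorem 3.11 turns the analogous observation for weight rounding into a lower bound. Our repair combines ECO's injection with the update order of LaProp (Ziyin et al., 2020).

**Bias of Adaptive Methods.** The counterexamples of Reddi et al. (2018) use varying or noisy gradients, and their drift is proportional to the learning rate. Our mechanism is closer to the persistent bias of adaptively preconditioned Langevin samplers (Rensmeyer and Niggemann, 2024). The proofs use standard averaging (Kushner and Yin, 2003) and exponential drift arguments (Hajek, 1982).

## 3 Method

We first restate the algorithm and compute its mean drift. We then derive upper and lower bounds, and finally consider other injection rules. All proofs are in the appendices.

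### 3.1 Notation and Background

**Notation.** Operations on vectors are coordinate-wise. We fix $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$, and write $\lambda=1-\beta_1$ and $b=1-\beta_2$. The positive constants $c,C$ may change between occurrences. They may always depend on $\beta_1,\beta_2$, and other dependencies are stated.

**Quantization.** Weights lie in $\Delta\mathbb Z^d$. Stochastic rounding is $q(y)=\Delta\lfloor y/\Delta+U\rfloor$, with a fresh uniform $U\in[0,1)^d$ at each step. It is unbiased. When $\Delta=1$, rounding a scalar $y$ has variance

$$V(y)=(y-\lfloor y\rfloor)(1-y+\lfloor y\rfloor)\le\tfrac14 .$$

We write $\mathbb E_t$ for expectation given everything that precedes the rounding at step $t$.

### 3.2 ECO with Adam

Start from $x_1\in\Delta\mathbb Z^d$ and $\hat m_0=v_0=0$. Given the gradient $g_t$ at $x_t$, set

$$v_t=\beta_2v_{t-1}+bg_t^2,\qquad w_t=\sqrt{\frac{v_t}{1-\beta_2^t}},\qquad h_t=w_t+\epsilon,\qquad \gamma_t=\frac{\eta_t}{1-\beta_1^t}.$$

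Algorithms 1 and 3 of Nikdan et al., which we call **ECO-Adam**, perform

$$\tilde m_t=\beta_1\hat m_{t-1}+\lambda g_t,\qquad u_t=-\gamma_t\frac{\tilde m_t}{h_t},\qquad x_{t+1}=q(x_t+u_t),\tag{1}$$

$$e_t=x_t+u_t-x_{t+1},\qquad \hat m_t=\tilde m_t+\frac{h_t}{\gamma_t}\Big(1-\frac1{\beta_1}\Big)e_t.\tag{2}$$

*Adam without injection* sets $\hat m_t=\tilde m_t$ instead.

### 3.3 Convergence Analysis

#### 3.3.1 Assumptions

**Assumption 3.1.** The loss $f$ is $L$-smooth and bounded below by $f^*$. Gradients are exact, so $g_t=\nabla f(x_t)$. The learning rates are positive and nonincreasing, with $\eta_1\le\Delta$.

This assumption holds throughout Sections 3.3 and 3.4. Rescaling $x$ and $\eta$ by $\Delta$, $f$ by $L\Delta^2$, and $\epsilon$ by $L\Delta$ reduces to $L=\Delta=1$. We state the lemmas in these units.

#### 3.3.2 Virtual Sequence Analysis

We adapt the virtual sequence that Nikdan et al. use for SGD.

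**Definition 3.2 (Virtual Sequence).** Let $z_t=x_t+u_t/\lambda$ and $\rho_t=\gamma_{t+1}/\gamma_t\le1$.

**Lemma 3.3 (Virtual Sequence Dynamics).** We have $x_{t+1}=q(\beta_1x_t+\lambda z_t)$ and

$$h_{t+1}(z_{t+1}-z_t)=(h_{t+1}-\rho_th_t)(x_{t+1}-z_t)-\gamma_{t+1}g_{t+1}.\tag{3}$$

For constant $h_t$ and $\gamma_t$, the first term on the right vanishes. This is the cancellation behind the SGD guarantee. For Adam, that term is a product of two correlated quantities on the scale of the grid.

#### 3.3.3 Gap and Drift Bounds

**Lemma 3.4 (Bounded Gaps).** There are $K,C$, depending on $d$, with the following property. If $|g_{s,i}|\ge K$ for all $s\le t$ and all $i$, then for all $s\le t+1$,

$$\|z_s-x_s\|_\infty,\quad\|x_{s+1}-x_s\|_\infty,\quad\|w_s-|g_s|\|_\infty\ \le\ C.$$

For $X=q(z)$, define $Q_i(z)=\operatorname{Cov}(X_i,\partial_if(X))$. Conditioning on the other coordinates shows that $Q_i(z)$ is $V(z_i)$ times an average increment of $\partial_if$ along unit edges in direction $i$. Hence

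$$Q_i(z)\le V(z_i),\qquad Q_i(z)\ge\mu V(z_i)\ \text{ if $f$ is $\mu$-strongly convex on a grid cell containing $z$}.\tag{4}$$

Let $\eta_t\equiv\eta$ and $t_0=\lceil\eta^{-1/4}\rceil$. Given $\theta>0$, call time $t$ *regular* if $t\ge t_0$ and $|g_{s,i}|\ge\theta/\eta$ for all $s\le t$ and all $i$.

**Lemma 3.5 (Mean Drift).** Fix $d$, $\theta$ and an integer $N\ge1$. Let $\eta$ be sufficiently small and $\epsilon\le1/\eta$. If $t$ is regular, then $\|z_{s+1}-z_s\|_\infty\le C\eta$ for $t\le s<t+N$, and

$$\operatorname{sign}(g_{t,i})\,h_{t,i}\,\mathbb E_t[z_{t+N,i}-z_{t,i}]=N\big(\kappa Q_i(z_t)-\eta|g_{t,i}|\big)+O(\eta|g_{t,i}|).\tag{5}$$

The constant $C$ and the implied constant depend on $d,\theta$ but not on $N$.

Positive drift in (5) points uphill. The ratchet term $\kappa Q_i$ vanishes at grid points and is at least $\kappa\mu/4$ in the middle of a cell.

#### 3.3.4 Convergence Theorem

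**Theorem 3.6 (Upper Bounds).** Let $\eta_t\equiv\eta$.

**(a)** Let $d=1$ and $\delta>0$. There are $c,C$, depending on $\delta$, such that the following holds for $\eta\le c\Delta$ and $\epsilon\le L\Delta^2/\eta$. The first time $\tau$ at which ECO-Adam has $|f'(x_\tau)|\le(1+\delta)\Gamma_L$ satisfies

$$\mathbb E\tau\le1+C\,\frac{f(x_1)-f^*}{L\Delta^2}.$$

**(b)** Let $\beta_1^2<\beta_2$. In every dimension, with $C$ independent of $d$, ECO-Adam satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\le\frac{f(x_1)-f^*}{\eta T}+d\epsilon+C\,\frac{dL\Delta^2}{\eta}.$$

For Adam without injection, the last term can be replaced by $CdL\Delta$.

### 3.4 Lower Bounds on Worst-Case Behavior

We now show that the factor $1/\eta$ in Theorem 3.6 is necessary.

**Theorem 3.7 (Traps).** Fix $d$, $\delta\in(0,\frac12)$ and the ratio $\mu/L\in(0,1]$. There are $c,C$, depending on these, such that the following holds for $\eta_t\equiv\eta\le c\Delta$ and $\epsilon\le L\Delta^2/\eta$. Each conclusion below holds for ECO-Adam with probability at least $1-C\sqrt{\eta/\Delta}$.

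**(a)** Suppose $f$ is $\mu$-strongly convex on the cube $\|x-x_1\|_\infty\le\Delta$, and

$$\delta\,\Gamma_\mu\le|\partial_if(x_1)|\le(1-\delta)\Gamma_\mu\quad\text{for every }i.$$

Then $\|x_t-x_1\|_\infty\le\Delta$ for all $t\le e^{c\Delta/\eta}$.

**(b)** Suppose $d=1$, $f$ is $\mu$-strongly convex, and $|f'(x_1)|\ge\Gamma_\mu$. Then $|f'(x_t)|\ge(1-\delta)\Gamma_\mu$ for all $t\le e^{c\Delta/\eta}$.

**Comparison of Noise Floors.** On $f(x)=Lx^2/2$, Theorems 3.6(a) and 3.7(b) match. With $\sigma^2=\Delta^2/4$, the squared gradient at which ECO-Adam stalls is

$$(1+o(1))\,\frac{\kappa^2L^2\sigma^4}{\eta^2}.$$

The limiting floor of the SGD variant is at most $4L^2\sigma^2/(1-\beta^2)$. On $L\|x\|^2/2$, Theorem 3.7(a) shows that the term $dL\Delta^2/\eta$ in Theorem 3.6(b) has the right order.

Nikdan et al. also assume that gradients are bounded by $G$. This does not help.

**Corollary 3.8 (Bounded Gradients).** Fix $\delta\in(0,\frac12)$. Let $\epsilon\le\min\{G,L\Delta\}$ and let $\eta/\Delta$ be sufficiently small. There are a convex $L$-smooth $f:\mathbb R\to\mathbb R$ with $|f'|\le G$ and a start with $f(x_1)-f^*\le L\Delta^4/\eta^2$ such that, with probability $1-O(\sqrt{\eta/\Delta})$,

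$$\min_{t\le e^{c\Delta/\eta}}|f'(x_t)|\ge(1-2\delta)\min\{G,\Gamma_L\}.$$

Under their assumptions, the worst-case floor of ECO-Adam therefore tends to the trivial bound $G^2$ as $\eta\to0$.

**Decaying Learning Rate.** Under annealing, the ratchet also carries the iterate across grid points.

**Theorem 3.9 (Divergence).** Let $f(x)=Lx^2/2$ and $\eta_t=\eta_1t^{-a}$, with $0<a\le1$ and $0<\eta_1\le\Delta$. Fix $\epsilon>0$ and $0<p<\min\{a,1-a/2\}$. Then ECO-Adam satisfies

$$\Pr\big[f(x_t)\ge L\Delta^2t^p\ \text{ for all }t\ge1\big]\longrightarrow1\qquad\text{as }|x_1|\to\infty.$$

### 3.5 Other Injection Rules

With exact gradients, one can simply omit the injection. With noisy gradients, compensation has a real benefit to offer. We show that unbiased injection into Adam's first moment cannot deliver it.

**Setup.** Let $Y_t$ be uniform on $\{G/2,3G/2\}$ and $\zeta_t$ uniform on $[-G/L,G/L]$, all independent. The sample loss is $Y_t|x-\zeta_t|$, so

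$$g_t=Y_t\operatorname{sign}(x_t-\zeta_t),\qquad f'(x)=\max\{-G,\min\{Lx,G\}\}.\tag{6}$$

The mean loss $f$ is convex and $L$-smooth.

**Definition 3.10.** A *$B$-bounded unbiased rule* replaces the injection in (2) by $\hat m_t=\tilde m_t+\iota_t$, where

$$\mathbb E_t\iota_t=0,\qquad|\iota_t|\le BG\Delta/\eta.$$

The term $\iota_t$ may depend on the whole history, on $e_t$, and on private randomness.

For $\epsilon\le G$, ECO is such a rule with $B=3/\beta_1$. So is any rule that multiplies $e_t$ by a history-dependent gain of size at most $BG/\eta$, chosen before the rounding.

**Theorem 3.11 (No Unbiased Rule Helps).** On problem (6), let $\eta_t\equiv\eta\le\Delta/12$, $\epsilon\le G$, $B\ge1$ and $B^2L\Delta\le cG$. Every $B$-bounded unbiased rule satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ef'(x_t)^2\ge c\,GL\Delta,$$

where $c$ depends only on $\beta_1,\beta_2$. Without injection, the limit superior is at most $CGL\Delta$.

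**Normalizing First.** The obstruction is that the buffer is later divided by a preconditioner that is not yet known. LaProp's update order avoids this. Keep $v_t$ and a single buffer $\hat u_t$, with $\hat u_0=0$, and set

$$u_t=\beta_1\hat u_{t-1}-\lambda\eta_t\frac{g_t}{h_t},\qquad x_{t+1}=q(x_t+u_t),\qquad\hat u_t=u_t+\frac{\lambda}{\beta_1}e_t.\tag{7}$$

This uses the same memory as ECO-Adam. Without rounding, it is a form of LaProp rather than Adam.

**Proposition 3.12 (Repair).** Under Assumption 3.1, every run of (7) satisfies

$$\frac{\sum_{t\le T}\eta_t\|\nabla f(x_t)\|_1}{\sum_{t\le T}\eta_t}\le\frac{f(x_1)-f^*}{\sum_{t\le T}\eta_t}+d\epsilon+CdL\Delta.$$

On problem (6), with $\eta_t\equiv\eta\le\Delta$ and $\epsilon\le G$,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ef'(x_t)^2\le C(L^2\Delta^2+GL\eta).$$

## 4 Conclusion

ECO's bounded noise floor does not survive the passage from SGD to Adam. With stochastic rounding, the second moment turns unbiased errors into an uphill drift. This gives a squared-gradient floor of order $\eta^{-2}$ and can cause divergence under annealing. Under gradient noise, no bounded unbiased injection into the first moment restores a floor of order $\Delta^2$. Storing the buffer after normalization does.

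**Limitations.** We treat a fixed, unbounded, uniform grid, without weight decay or clipping. The traps are asymptotic in $\eta/\Delta$, and $\kappa$ can be small: it equals $1/59$ for the values $(0.9,0.98)$ used by Nikdan et al. Our results contradict neither their SGD theorems nor their measurements, and we have not tested the effect or the repair on language models. Theorem 3.11 does not cover biased rules or round-to-nearest.

## References

- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
- N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
- S. Kim and S. Yun. Discrete weight updates for extreme low-bit training without master weights. arXiv:2612.18371, 2026.
- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
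- H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.
- M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
- K. Ozkara, T. Yu and Y. Park. Stochastic rounding for LLM training: Theory and practice. arXiv:2502.20566, 2025.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- T. Rensmeyer and O. Niggemann. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. Preprint, 2024.
- H. Tang et al. 1-bit Adam: Communication efficient large-scale training with Adam's convergence speed. *ICML*, 2021. Section numbers refer to arXiv:2102.02888.
- S.-A. Xu, H. Li, J. Ma and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.
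- L. Ziyin, Z. T. Wang and M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.

## A Virtual Sequence Proofs

In Appendices A–C we take $L=\Delta=1$. The law of the algorithm is equivariant under reflecting a coordinate, so we may choose the signs of partial derivatives.

### A.1 Proof of Lemma 3.3

The first claim follows from $u_t=\lambda(z_t-x_t)$. Let $a_t=h_t/\gamma_t$, so that $a_tu_t=-\tilde m_t$. By (1) and (2),

$$\tilde m_{t+1}=\beta_1\tilde m_t-\lambda a_te_t+\lambda g_{t+1}=\tilde m_t+\lambda a_t(x_{t+1}-x_t)+\lambda g_{t+1}.\tag{8}$$

Substitute $\tilde m_t=-\lambda a_t(z_t-x_t)$ at times $t$ and $t+1$, and multiply by $-\gamma_{t+1}/\lambda$:

$$h_{t+1}(z_{t+1}-x_{t+1})=\rho_th_t(z_t-x_{t+1})-\gamma_{t+1}g_{t+1}.\tag{9}$$

Adding $h_{t+1}(x_{t+1}-z_t)$ to both sides gives (3). ∎

### A.2 Proof of Lemma 3.4

With $b_t=b/(1-\beta_2^t)\in[b,1]$, we have $w_{s+1}^2=(1-b_{s+1})w_s^2+b_{s+1}g_{s+1}^2$. Thus $w_{s+1}$ lies between $w_s$ and $|g_{s+1}|$, and

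$$w_{s+1}-w_s=\omega_s(|g_{s+1}|-w_s),\qquad\omega_s=b_{s+1}\frac{|g_{s+1}|+w_s}{w_{s+1}+w_s}\in[b/2,1].\tag{10}$$

Put $R=8/\lambda^2$, $J=\sqrt d\,(R+1)$ and $W=2J/b$. We show by induction that $|z_s-x_s|\le R$ and $|w_s-|g_s||\le W$ in each coordinate. For $s=1$ we have $w_1=|g_1|$ and $|z_1-x_1|\le\gamma_1\le1/\lambda$.

Assume the bounds at some $s\le t$. Then

$$|x_{s+1}-x_s|\le R+1,\qquad|x_{s+1}-z_s|\le\beta_1R+1,\qquad|g_{s+1}-g_s|\le J.$$

By (10), $|w_{s+1}-|g_{s+1}||\le(1-b/2)(W+J)\le W$. For large $K$ we then have $h_s/h_{s+1}\le1+\lambda/2$ and $|g_{s+1}|/h_{s+1}\le2$. Now (9) gives

$$|z_{s+1}-x_{s+1}|\le(1+\tfrac\lambda2)(\beta_1R+1)+\tfrac2\lambda\le(1-\tfrac\lambda2)R+\tfrac32+\tfrac2\lambda\le R.\qquad∎$$

### A.3 Proof of Lemma 3.5

Assume $g_{t,i}>0$, and take $\eta$ small enough that $N^3\eta\le1$. By Lemma 3.4 and induction, gradients change by $O(N)$ during the next $N$ steps. They stay above $\theta/(2\eta)$ in magnitude, and that lemma applies throughout.

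**Freezing the slow variables.** For $s\ge t_0$, each of $1-\rho_s$, $\gamma_{s+1}/\eta-1$ and $b_{s+1}-b$ is $O(\eta^2)$. Hence (3) reads

$$h_{s+1}(z_{s+1}-z_s)=(w_{s+1}-w_s)(x_{s+1}-z_s)-\eta g_{s+1}+O(\eta^2h_s).$$

The first term on the right is $O(1)$. Dividing by $h_{s+1}$ gives $\|z_{s+1}-z_s\|_\infty\le C\eta$.

Write $z=z_t$. Replacing $h_{s+1},g_{s+1},z_s$ by $h_t,g_t,z$ in the coefficients costs $O(N\eta)$ per step. Also $h_{s,i}=O(g_{t,i})$ and $1=O(\eta g_{t,i})$. Therefore

$$h_{t,i}(z_{t+N,i}-z_i)=\sum_{s=t}^{t+N-1}(w_{s+1,i}-w_{s,i})(x_{s+1,i}-z_i)-N\eta g_{t,i}+O(\eta g_{t,i}).\tag{11}$$

Define a frozen chain by $X_0=x_t$, $W_0=w_{t,i}$ and

$$X_{n+1}=q(\beta_1X_n+\lambda z),\qquad W_{n+1}=\beta_2W_n+b\,\partial_if(X_{n+1}).$$

Each coordinate of $X_n$ stays in the smallest interval with integer endpoints that contains the corresponding coordinates of $X_0$ and $z$. Thus $X_n-z$ and $W_n-\partial_if(z)$ are $O(1)$.

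Drive both chains with the same uniform variables. While they agree, the arguments of $q$ differ by $O(N\eta)$. So they agree for all $N$ steps with probability $1-O(N^2\eta)$. On that event $w_{t+n,i}=W_n+O(\eta)$, because $\omega_s=b+O(\eta)$ in (10). With $A_n=X_{n,i}-z_i$, the sum in (11) therefore has conditional mean

$$\sum_{n=0}^{N-1}\mathbb E[(W_{n+1}-W_n)A_{n+1}]+O(N^3\eta).\tag{12}$$

**Solving the frozen chain.** The coordinates of $X_n$ evolve independently. Outside $\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$, coordinate $j$ moves toward this set with probability at least $\lambda$, and never moves away from it or past it. Inside the set, its transition law is to stay with probability $\beta_1$ and otherwise to resample from the law of $q(z_j)$. Hence $X_n$ converges to the law of $q(z)$ geometrically in total variation, uniformly in $z$. It follows that

$$k_n:=\mathbb E\big[A_n(\partial_if(X_n)-\partial_if(z))\big]=Q_i(z)+O(e^{-cn}).$$

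Let $y_n=\mathbb E[A_n(W_n-\partial_if(z))]$, which is $O(1)$. The conditional mean of $A_{n+1}$ is $\beta_1A_n$, so

$$y_{n+1}=\beta_1\beta_2y_n+bk_{n+1},\qquad\mathbb E[(W_{n+1}-W_n)A_{n+1}]=y_{n+1}-\beta_1y_n.$$

Summing the first identity gives $(1-\beta_1\beta_2)\sum_{n<N}y_n=bNQ_i(z)+O(1)$. Summing the second shows that (12) equals

$$\lambda\sum_{n<N}y_n+O(1)=\kappa NQ_i(z)+O(1).$$

Together with (11), this proves (5). ∎

## B Convergence Proofs

### B.1 Proof of Theorem 3.6(a)

Every $t$ with $t_0\le t<\tau$ is regular for $\theta=\kappa/4$. At such a time, (4) gives $\kappa Q_1(z_t)\le\kappa/4\le\eta|g_t|/(1+\delta)$. Also $|g_t|/h_t\ge c$. For a sufficiently large constant $N$, (5) gives

$$g_t\,\mathbb E_t[z_{t+N}-z_t]\le-\frac{|g_t|}{h_t}\Big(\frac{N\delta}{1+\delta}-C\Big)\eta|g_t|\le-2.$$

We have $f'(z_t)=g_t+O(1)$ and $z_{t+N}-z_t=O(N\eta)$. For small $\eta$, smoothness then gives $\mathbb E_tf(z_{t+N})\le f(z_t)-1$. Optional stopping along the times $t_0+kN$ yields

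$$\mathbb E\tau\le t_0+N\,\mathbb E\big[(f(z_{t_0})-f^*)\mathbf 1_{\tau>t_0}\big].$$

On $\{\tau>t_0\}$, Lemma 3.4 gives $|z_{t_0}-x_1|\le Ct_0$. Since $g_1^2/2\le f(x_1)-f^*$, smoothness gives

$$f(z_{t_0})-f^*\le2(f(x_1)-f^*)+Ct_0^2.$$

If $\tau>1$, then $f(x_1)-f^*\ge c\eta^{-2}\ge t_0^2$, which absorbs the terms in $t_0$. ∎

### B.2 Proof of Theorem 3.6(b)

Let $\bar g_t=\frac{\lambda}{1-\beta_1^t}\sum_{s\le t}\beta_1^{t-s}g_s$. Unrolling the first equality in (8) gives

$$u_t=-\eta\frac{\bar g_t}{h_t}+\lambda\sum_{s<t}\beta_1^{t-1-s}\,\frac{\gamma_t}{\gamma_s}\,\frac{h_s}{h_t}\,e_s.\tag{13}$$

For $s\le t$ we have $w_t^2\ge\beta_2^{t-s}v_s\ge b\beta_2^{t-s}\max\{w_s^2,g_s^2\}$. Hence

$$\max\{h_s,|g_s|\}/h_t\le b^{-1/2}\beta_2^{-(t-s)/2}.$$

Since $\beta_1<\sqrt{\beta_2}$, (13) implies $\|x_{t+1}-x_t\|_\infty\le C$. Consequently $\|g_t-g_s\|_2\le C\sqrt d\,(t-s)$.

The vectors $\bar g_t$ and $w_t^2$ are averages of the $g_s$ and $g_s^2$, with weights at most $\beta_1^{t-s}$ and $\beta_2^{t-s}$ respectively. The triangle inequality in weighted $\ell_2$ gives $(w_t-|g_t|)^2\le\sum_s\beta_2^{t-s}(g_s-g_t)^2$. Therefore

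$$\|\bar g_t-g_t\|_1\le Cd,\qquad\|w_t-|g_t|\|_1\le Cd,\qquad\|h_t-h_s\|_1\le Cd(t-s).$$

Using $g^2/h\ge2|g|-h$, we obtain

$$\langle g_t,g_t/h_t\rangle\ge\|g_t\|_1-d\epsilon-Cd.\tag{14}$$

The same bound holds for $\langle g_t,\bar g_t/h_t\rangle$, since $|g_t|/h_t\le b^{-1/2}$.

For the sum in (13), note that $\mathbb E\langle e_s,g_s\rangle=0$, that $\|e_s\|_\infty\le1$, and that

$$\|h_sg_t/h_t-g_s\|_1\le\|g_t-g_s\|_1+b^{-1/2}\|h_s-h_t\|_1\le Cd(t-s).$$

So this sum contributes at most $Cd$ to $\mathbb E\langle g_t,u_t\rangle$. Smoothness and unbiased rounding now give

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\eta\,\mathbb E\|g_t\|_1+\eta d\epsilon+Cd.$$

Summing over $t$ proves the claim for ECO-Adam.

Without injection, the sum in (13) is absent and $\|u_t\|_\infty\le C\eta$. Since $V(u)\le|u|$, we get $\mathbb E\|x_{t+1}-x_t\|_2^2\le Cd\eta$. The final term $Cd$ thus becomes $Cd\eta$. ∎

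## C Formal Analysis of the Lower Bounds

### C.1 Proof of Theorem 3.7

We begin with (a). Translate and reflect so that $x_1=0$ and every $g_{1,i}>0$. Let $\tau$ be the first time with $\|z_\tau\|_\infty>1$. By Lemma 3.3, $x_t\in\{-1,0,1\}^d$ for $t\le\tau$. It therefore suffices to show that $\tau>e^{c/\eta}$.

For $t\le\tau$ we have $g_t=g_1+O(1)$. All times in $[t_0,\tau]$ are thus regular for $\theta=\delta\kappa\mu/8$. Put $r=\delta\mu/16$.

**Initial phase.** Until a weight moves, (8) gives $\tilde m_t=\lambda tg_1$, so $\|u_t\|_\infty\le\eta t$. With probability at least $1-d\eta t_0^2=1-O(\sqrt\eta)$, no weight moves in the first $t_0$ steps. In that case $\|z_t\|_\infty\le\eta t_0/\lambda<r$ for all $t\le t_0$.

**Two barriers.** Let $I^+=[r,2r]$ and $I^-=[-\frac12-r,-\frac12]$. We have $V\le\delta\mu/8$ on $I^+$ and $V\ge(1-\delta/2)/4$ on $I^-$. For $t_0\le t<\tau$, (4) and the hypothesis on $g_1$ give

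$$\kappa Q_i(z_t)-\eta g_{t,i}\ \begin{cases}\le-\kappa\mu\delta/8+O(\eta)&\text{if }z_{t,i}\in I^+,\\[2pt]\ge\kappa\mu\delta/8-O(\eta)&\text{if }z_{t,i}\in I^-.\end{cases}$$

Moreover $\eta g_{t,i}\le1$ and $\eta h_{t,i}\le2$. Choose $N$ large and then $\eta$ small. By Lemma 3.5, whenever $z_{t,i}\in I^\pm$, the variable

$$D=\pm(z_{t+N,i}-z_{t,i})/\eta$$

satisfies $\mathbb E_tD\le-1$ and $|D|\le CN$. With $\nu=(CN)^{-2}$, it follows that $\mathbb E_te^{\nu D}\le1-\nu+\nu^2(CN)^2=1$.

**Crossing probability.** Fix $i$, a sign, and a time $s\ge t_0$. Suppose $s<\tau$ and $z_{s,i}$ lies in $I^\pm$ within $C\eta$ of the endpoint nearer to zero. Stop the sequence $\exp(\pm\nu z_{s+kN,i}/\eta)$ when $z_{s+kN,i}\notin I^\pm$ or $s+kN\ge\tau$. The stopped sequence is a supermartingale. The probability that it stops beyond the far endpoint is therefore at most $e^{-\nu r/(2\eta)}$.

Steps of $z$ are at most $C\eta$. So any exit from $[-1,1]^d$ after a successful initial phase produces such a crossing: take $s$ to be the last time before $\tau$ at which the exiting coordinate is at most $C\eta$ beyond the near endpoint. A union bound over $i$, both signs and $s\le e^{c/\eta}$ proves (a), provided $c\le\nu r/4$.

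For (b), assume $f'(x_1)>0$. Choose an integer $k$ with $|f'(k)-(1-\delta/2)\Gamma_\mu|\le1$. Then $x_1-k\ge\delta\Gamma_\mu/2-1$, so Lemma 3.4 gives $z_t>k$ for $t\le t_0$. Until $z_t$ drops below $k-1$, we have $x_t\ge k-1$ and hence $f'(x_t)\ge(1-\delta)\Gamma_\mu$. Those times are regular from $t_0$ on.

When $z_t\in k+I^-$, Lemma 3.4 gives $g_t=(1-\delta/2)\Gamma_\mu+O(1)$. The crossing argument, with $\delta/2$ in place of $\delta$, shows that this interval is crossed before time $e^{c/\eta}$ with probability at most $e^{-c/\eta}$. ∎

### C.2 Proof of Corollary 3.8

In the original units, let $L'=\min\{L,4\eta G/(\kappa\Delta^2)\}$, so that $\Gamma_{L'}=\min\{G,\Gamma_L\}$. Take

$$f'(x)=\max\{-G,\min\{L'x,G\}\},\qquad x_1=\Delta\Big\lfloor\frac{(1-\delta)\kappa\Delta}{4\eta}\Big\rfloor.$$

For small $\eta/\Delta$, the interval $[x_1-\Delta,x_1+\Delta]$ lies in the quadratic part of $f$, and $f'\ge(1-2\delta)\Gamma_{L'}$ on it. Also $\epsilon\le L'\Delta^2/\eta$. Apply Theorem 3.7(a) with both curvature parameters equal to $L'$. ∎

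### C.3 Proof of Theorem 3.9

Here constants may depend on $\epsilon,\eta_1,a,p$, but not on $x_1$. Take $x_1>0$, and call $t$ *good* if $x_s\ge K$ for all $s\le t$. Define

$$\Psi_t=h_tz_t-\tfrac12w_t^2-\tfrac b8(x_t-w_t)^2.$$

By Lemma 3.4, $\Psi_t=x_t^2/2+O(x_t)$ at good times. Enlarge $K$ so that $x_t^2/4\le\Psi_t\le x_t^2$ and $x_{t+1}>0$ at those times.

**Every move adds to the potential.** By (3),

$$h_{t+1}z_{t+1}-h_tz_t=(w_{t+1}-w_t)x_{t+1}+(1-\rho_t)h_t(x_{t+1}-z_t)-\gamma_{t+1}x_{t+1}.$$

Since $1-\rho_t\le a/t+\beta_1^t$, the last two terms are $O(x_tt^{-a})$ at good times. Put $y=x_{t+1}-w_t$. By (10), $|x_{t+1}-w_{t+1}|\le|y|$ and

$$(w_{t+1}-w_t)x_{t+1}-\tfrac12(w_{t+1}^2-w_t^2)=\omega_t(1-\omega_t/2)y^2\ge\tfrac b4y^2.$$

Using $y^2+(x_t-w_t)^2\ge\frac12(x_{t+1}-x_t)^2$, we conclude that

$$\Psi_{t+1}-\Psi_t\ge\tfrac b{16}(x_{t+1}-x_t)^2-Cx_tt^{-a}.\tag{15}$$

**Moves are frequent.** Consider a block of $n=\lceil8t^{a/2}\rceil$ steps starting at a good time $t$. Along the path on which the weight does not move, (8) gives $\tilde m_{j+1}=\tilde m_j+\lambda x_t$. At least $n/2$ indices of the block then have $|\tilde m_j|\ge\lambda x_tn/8$. Since $h_j\le Cx_t$, these indices have $|u_j|\ge cnt^{-a}$. The conditional probability of this path is

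$$\prod_j(1-|u_j|)_+\le e^{-cn^2t^{-a}}\le e^{-c}.\tag{16}$$

**Combining the two.** Fix a large $s_0$. Steps are bounded, so for large enough $x_1$ every $t\le s_0$ is good and has $\Psi_t\ge4t^p$. Let $\tau$ be the first time that is not good or has $\Psi_\tau<2\tau^p$. If $\tau=\infty$, then $f(x_t)\ge\Psi_t/2\ge t^p$ for all $t$.

Suppose $\tau<\infty$. Since $x_{\tau-1}^2\ge2s_0^p$, time $\tau$ is still good, so $\Psi_\tau<2\tau^p$. Let $s\in[s_0,\tau)$ be the last time with $\Psi_s\ge4s^p$. Then $x_t\le Ct^{p/2}$ on $[s,\tau]$.

Let $M$ be the number of moves in $[s,\tau)$, and let $\Sigma=\sum_{t=s}^{\tau-1}t^{-a/2}$. Summing (15) gives

$$\tfrac b{16}M+2\tau^p\le C\sum_{t=s}^{\tau-1}\big(t^{p-1}+t^{p/2-a}\big)\le\varepsilon(s_0)\,\Sigma.$$

Here $\varepsilon(s_0)\to0$ as $s_0\to\infty$, because both exponents are below $-a/2$. Thus $\Sigma\ge\tau^p$ and $M\le C\varepsilon(s_0)\Sigma$.

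For fixed values of $s$ and $\tau$, split $[s,\tau)$ into consecutive blocks as above. Each contributes at most $9$ to $\Sigma$, so there are at least $\Sigma/9-1$ complete blocks. By (16) and a Chernoff bound, the probability that all of them start at good times and yet $M\le C\varepsilon(s_0)\Sigma$ is at most $e^{-c\Sigma}$. Therefore

$$\Pr[\tau<\infty]\le\sum_{n>s_0}n\,e^{-cn^p},$$

which tends to zero as $s_0\to\infty$. ∎

## D Proofs for Other Injection Rules

### D.1 Proof of Theorem 3.11

Rescale so that $\Delta=G=1$. The hypothesis becomes $B^2L\le c$, and the target bound becomes $cL$.

**A virtual sequence that sees the future.** Since $|g_t|=Y_t$ almost surely, the quantity $\pi_t=\gamma_t/(\eta h_t)\in[2/5,2/\lambda]$ depends only on $Y_1,\dots,Y_t$. Define

$$F_t=\sum_{j>t}\beta_1^{j-t}\pi_j\le C,\qquad y_t=x_t-\eta F_{t-1}\hat m_{t-1}.$$

Let $S_t=\operatorname{sign}(x_t-\zeta_t)$. From $F_{t-1}=\beta_1(\pi_t+F_t)$ and $x_{t+1}=x_t-\eta\pi_t\tilde m_t-e_t$, we obtain

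$$y_{t+1}-y_t=-\eta k_tS_t-\xi_t,\qquad k_t=\lambda(\pi_t+F_t)Y_t\in[c,C],\qquad\xi_t=e_t+\eta F_t\iota_t.\tag{17}$$

Because $\eta|\hat m_t|\le CB$, both $|y_t-x_t|$ and $|y_{t+1}-y_t|$ are at most $D:=CB$.

Let $\mathcal G_t$ be generated by the first $t-1$ steps and the entire sequence $(Y_j)$. Then $x_t,y_t,k_t,F_t$ are $\mathcal G_t$-measurable. The variables $Y_j$ with $j>t$ are independent of the first $t$ steps. Hence

$$\mathbb E[S_t\mid\mathcal G_t]=f'(x_t),\qquad\mathbb E[\xi_t\mid\mathcal G_t,\zeta_t]=0.\tag{18}$$

**A fixed fraction of the error survives.** Changing $Y_{t+1}$ from $1/2$ to $3/2$ increases $w_{t+1}^2$ by at least $2b$. This decreases $\pi_{t+1}$ by at least $c$, and it decreases all later $\pi_j$. So, given the first $t$ steps, $F_t$ has variance at least $c$. Under the same conditioning $e_t$ and $\iota_t$ are known, and

$$\mathbb E\,\xi_t^2\ge\min_{\alpha\in\mathbb R}\mathbb E(e_t+\alpha F_t)^2=e_t^2\,\frac{\operatorname{Var}F_t}{\mathbb EF_t^2}\ge c\,e_t^2.$$

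**The error cannot be made small.** Let $\chi_t$ be the indicator of $|f'(x_t)|\le1/2$. Condition on the first $t-1$ steps and on $Y_t$. The two possible values of $u_t$ differ by $2\eta\lambda\pi_tY_t\in[c\eta,\frac12]$. One of them is therefore at distance at least $c\eta$ from $\mathbb Z$, and there $V\ge c\eta$. When $\chi_t=1$, each value has probability at least $1/4$. With (18), this gives

$$\mathbb E[\chi_t(y_{t+1}-y_t)^2]\ge\mathbb E[\chi_t\xi_t^2]\ge c\,\mathbb E[\chi_te_t^2]\ge c\eta\,\mathbb E\chi_t.\tag{19}$$

**Balancing drift and noise.** We may assume $LD\le1/4$. If $\chi_t=1$, both $y_t$ and $y_{t+1}$ lie in $[-1/L,1/L]$, where $f''=L$. Using convexity when $\chi_t=0$, we get

$$f(y_{t+1})\ge f(y_t)+f'(y_t)(y_{t+1}-y_t)+\tfrac L2\chi_t(y_{t+1}-y_t)^2.$$

Put $\phi_t=\mathbb Ef'(x_t)^2$. Then $\mathbb E\chi_t\ge1-4\phi_t$, and $f'(y_t)f'(x_t)\le2f'(x_t)^2+L^2D^2$. By (17)–(19),

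$$\mathbb Ef(y_{t+1})-\mathbb Ef(y_t)\ge\eta\,(cL-CL^2D^2-C\phi_t).\tag{20}$$

Since $xf'(x)\ge0$, equations (17) and (18) also give $\mathbb Ey_{t+1}^2\le\mathbb Ey_t^2+CD^2$. As $f$ is $1$-Lipschitz, $\mathbb Ef(y_T)=O(\sqrt T)$. Averaging (20) over $t$ yields

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\phi_t\ge cL-CL^2B^2.$$

The right side is at least $cL/2$ when $B^2L$ is small enough.

**No injection.** If $\iota_t=0$, then $|y_t-x_t|\le C\eta$ and $\mathbb E(y_{t+1}-y_t)^2\le C\eta$. Smoothness and (18) give

$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-c\eta\phi_t+CL\eta.$$

Averaging proves the upper bound. ∎

### D.2 Proof of Proposition 3.12

Take $\Delta=1$. Let $z_0=x_1$ and $z_t=x_t+u_t/\lambda$. By (7),

$$u_{t+1}=u_t-\lambda(x_{t+1}-x_t)-\lambda\eta_{t+1}g_{t+1}/h_{t+1}.$$

Hence

$$z_t=z_{t-1}-\eta_tg_t/h_t,\qquad x_{t+1}=q(\beta_1x_t+\lambda z_t).$$

Since $|g_t|/h_t\le b^{-1/2}$, each coordinate satisfies

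$$|x_{t+1}-z_t|\le\beta_1|x_t-z_{t-1}|+b^{-1/2}+1.$$

Thus $\|x_t-z_{t-1}\|_\infty\le C$ and $\|x_{t+1}-x_t\|_\infty\le C$.

With exact gradients, take $L=1$. The derivation of (14) needs only bounded steps, so it applies here. Also $\|\nabla f(z_{t-1})-g_t\|_1\le Cd$. Smoothness gives

$$f(z_t)\le f(z_{t-1})-\eta_t\big(\|g_t\|_1-d\epsilon-Cd\big),$$

and summing proves the first claim.

On problem (6), take $G=1$. We have $|g_t|/h_t\le3$. Given the first $t-1$ steps, the mean of $g_t/h_t$ is $f'(x_t)$ times a factor in $[1/5,3]$. Moreover $f'(z_{t-1})f'(x_t)\ge\frac12f'(x_t)^2-CL^2$. Hence

$$\mathbb Ef(z_t)\le\mathbb Ef(z_{t-1})-\tfrac{\eta}{10}\,\mathbb Ef'(x_t)^2+C\eta L^2+CL\eta^2.$$

Averaging over $t$ and restoring the units proves the second claim. ∎
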